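# Sufficient Statistics of I.I.D. Streams: One Pass Nearly Matches Offline Compression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sketch that is approximately sufficient for a statistical model supports every hypothesis test within that model, including tests chosen after the data are gone. We show that, on i.i.d. streams, maintaining such a sketch takes little more memory than storing one computed offline.

Take any family of distributions on a finite domain of size $U$. Suppose that for every $n\le N$ an offline encoder can compress $n$ samples into $s$ bits that are sufficient up to total variation error $c\epsilon^4/\log^8N$, where $c$ is an absolute constant. Then a randomized one-pass algorithm maintains a sketch with error $\epsilon$ at every time up to $N$, using

$$O\big(\epsilon^{-4}\log^{10}N\,\big(s+\log(N/\epsilon)+\log\log U\big)\big)$$

bits and a read-only random seed. No regularity of the model is assumed. The bound covers the memory kept between items, and does not cover running time or scratch space. We also show that the conclusion fails if the items may be reordered, if the offline error is only $O(1/\log N)$, or if compression is assumed only at the final sample size.

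**CCS CONCEPTS:** Theory of computation → Streaming models; Mathematics of computing → Probability and statistics.

**KEYWORDS:** data streams, hypothesis testing, sufficient statistics, sketches

## 1 INTRODUCTION

Large data sources are often summarized long before anyone decides what to ask of them. In the streaming model, an algorithm reads each item once and keeps a small sketch. Anything the sketch omits is unavailable to later analysis.

Farrow, Li, Zaki, and Lall [7] proposed *accessible streaming*, in which an analyst runs a familiar statistical test from a sketch with almost no advance configuration. Their chi-square sketches allow the comparison distribution, the number of bins, and the significance level to be chosen after the stream has ended. They closed by asking which other tests can be performed in sublinear space.

We study the version of their problem in which the test itself is also chosen afterwards. The analyst supplies only a *model*: a set of distributions containing every null and alternative hypothesis that might be of interest. The sketch should then be a sufficient statistic for the model, up to a small error.

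Such a sketch could be large for two reasons. The sample may have no short sufficient summary at all. Alternatively, a short summary may exist, but finding it may require access to the whole sample. We prove that, for i.i.d. streams, the second obstacle costs only polylogarithmic factors in space and error, provided short summaries exist at every sample size along the way.

The natural approach is to summarize small blocks and merge them along a binary tree. For quantile sketches, errors accumulate only along a path of the tree. Errors in total variation accumulate over all of its nodes, so this approach needs summaries with polynomially small error, and those can be as long as the data.

Our main step removes this difficulty. Using earlier data, we learn to summarize a block of $b$ items with squared Hellinger error proportional to $b/n$, where $n$ is the current length of the stream. The new summary records how the block influences the offline encoder when it is placed among synthetic blocks.

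### 1.1 Contributions

- We give a procedure that reduces the error of a block summary, using a pilot sample and an offline summary of many blocks (Theorem 4.3).
- For every model on a finite domain, we convert offline summaries at all sample sizes up to $N$ into a one-pass sketch for i.i.d. streams, with polylogarithmic losses in space and error (Theorem 5.1). The converse is immediate, so this characterizes the memory needed up to those losses. Computation within an update is unrestricted.
- We show that three hypotheses are needed: i.i.d. arrival order, offline error below a constant multiple of $1/\log N$, and compression at intermediate sample sizes (Section 6).

**Organization:** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 develops the refinement procedure, and Section 5 uses it to build the sketch. Section 6 gives the lower bounds, and Section 7 concludes.

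## 2 RELATED WORK

Streaming algorithms for hypothesis testing usually target a single test. Farrow et al. [7] approximate the $K$-bin chi-square statistic in $O(K^2\sqrt N\log N)$ space using quantile sketches [9]. Their guarantee holds for arbitrary order, whereas ours requires i.i.d. arrivals. Lebeda and Tětek [15] test identity in Kolmogorov distance on i.i.d. streams in polylogarithmic space. For uniformity testing [6] and parity learning [17], limited memory provably increases the number of samples needed.

Sufficiency is the classical answer when the task is unknown in advance; see de Heide [5] for a recent discussion. Exponential families have sufficient statistics that are sums, and hence easy to stream. Under regularity conditions, they are the only families with exact sufficient statistics of fixed dimension [13].

Our approximate notion is a form of Le Cam's insufficiency [14]. The closest quantitative work is by Hayashi and Tan [11], who show that about $\frac d2\log n$ bits are necessary and sufficient for smooth $d$-parameter families. Their encoders are offline, and their criterion concerns only the law of the reconstructed sample. Huggins et al. [12] construct streamable approximate sufficient statistics for generalized linear models. We know of no earlier reduction from streaming to offline compression for general models.

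Several of our tools are borrowed. The merge tree goes back to Bentley and Saxe [4]; see also [1]. Feldman et al. [8] merge two states by finding inputs consistent with them, and Axelrod et al. [2] regenerate samples from sufficient statistics. Placing one input among independent synthetic inputs is the direct-sum method of information complexity [3]. Lemma 4.2 is a fixed-length variant of communication by rejection sampling [10].

## 3 PROBLEM DEFINITION

Items lie in a set $\mathcal X$ of size $U\ge2$. A *model* $\mathcal M$ is any nonempty set of distributions on $\mathcal X$. The stream consists of independent draws from an unknown $P\in\mathcal M$.

We write TV for total variation distance, KL for relative entropy in nats, and $H(p,q)=\|\sqrt p-\sqrt q\|_2$. The metric $H$ bounds TV from above and cannot increase under a common randomized map. Its square is subadditive over products. The letters $c,C$ denote positive absolute constants, and $\log$ has base two.

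### 3.1 Summaries and Sketches

An *$s$-bit summary* of $n$ items has a random seed $\omega$, independent of the data, and two randomized maps that may read it. The encoder maps $X\in\mathcal X^n$ to $M\in\{0,1\}^s$. The decoder maps $M$ to a synthetic sample $X'\in\mathcal X^n$. The summary has *error* $\epsilon$ if, for every $P\in\mathcal M$ and $X\sim P^n$,

$$\mathrm{TV}\big((\omega,M,X),(\omega,M,X')\big)\le\epsilon .$$

Error zero is ordinary sufficiency.

An *$S$-bit sketch* keeps an $S$-bit state. Each new state is an arbitrary randomized function of the old state, the new item, and the seed. The sketch has error $\epsilon$ if, for every $t\le N$, its state after $t$ items is a summary of those items with error $\epsilon$.

Let $\mathrm{Off}(N,\epsilon)$ be the least $s$ such that an $s$-bit summary with error $\epsilon$ exists for every $n\le N$. Let $\mathrm{Str}(N,\epsilon)$ be the least size of a sketch with error $\epsilon$. By definition, $\mathrm{Off}(N,\epsilon)\le\mathrm{Str}(N,\epsilon)$.

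### 3.2 Accessible Streaming

The definition gives the analyst two guarantees.

**Lemma 3.1.** *Consider a summary with error $\epsilon$.*

*(a) Under each $P\in\mathcal M$, every test has the same rejection probability on $X'$ as on $X$, up to $\epsilon$. The test may depend on $(\omega,M)$.*

*(b) Let $P$ be drawn from a finitely supported prior on $\mathcal M$, and let $P'$ be a fresh draw from the posterior given $(\omega,M)$. Then $\mathrm{TV}((P,X),(P',X))\le2\epsilon$.*

*Proof.* Part (a) follows from the definition. For (b), $P$ and $X'$ are independent given $(\omega,M)$, so $(P,X')$ and $(P',X')$ have the same law. The first is within $\epsilon$ of $(P,X)$, and the second is within $\epsilon$ of $(P',X)$. □

| symbol | description |
|---|---|
| $N$, $U$ | maximum stream length, domain size |
| $n$, $b$, $r=n/b$ | epoch length, block length, number of blocks |
| $W_b$ | current binning of blocks of length $b$ |
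| $T_n$ | binning obtained from the offline summary of $n$ items |
| $\lambda(Q,W)$ | loss of binning $W$ under distribution $Q$ |
| $\Delta$ | loss allowed at one level of the merge tree |

Table 1: Notation

## 4 BINNING BLOCKS

A *binning* $W$ of a finite set $\mathcal B$ assigns a label to each element. Elements with the same label form a *bin*. For a distribution $Q$ on $\mathcal B$, define the *loss*

$$\lambda(Q,W)=\min_\phi\sum_{x\in\mathcal B}\Big(\sqrt{Q(x)}-\phi(W(x))\Big)^2 .$$

Splitting bins cannot increase the loss.

For $x$ in a bin $w$ of positive mass, put $g(x)=\sqrt{|w|Q(x)/Q(w)}$. Let $\mathbb E_w$ and $\mathrm{Var}_w$ refer to a uniform element of $w$. Then $\mathbb E_wg^2=1$, and

$$\lambda(Q,W)=\sum_wQ(w)\,\mathrm{Var}_w(g).\tag{1}$$

Let $Q^W$ spread the mass of each bin uniformly over that bin. Since $1-\mathbb E_wg\le1-(\mathbb E_wg)^2$,

$$H^2(Q,Q^W)=2\sum_wQ(w)(1-\mathbb E_wg)\le2\lambda(Q,W).\tag{2}$$

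### 4.1 Two Preliminary Lemmas

We first turn any summary into a binning by adding one rounded number to its message.

**Lemma 4.1.** *Suppose $n$ items have an $s$-bit summary with error $\delta\in(0,1/2]$. Then there is a random binning $T_n$ of $\mathcal X^n$, with labels of $O(s+\log(n/\delta)+\log\log U)$ bits, such that $\mathbb E\,\lambda(P^n,T_n)\le5\delta$ for every $P\in\mathcal M$.*

*Proof.* Draw the seed. Let $E(m|x)$ and $D(x|m)$ be the encoding and decoding probabilities, and let $p(m)$ be the probability of message $m$ under $P^n$. When $E(m|x)>0$, set $d(x,m)=D(x|m)/E(m|x)$. On average over the seed,

$$\sum_{x,m}E(m|x)\,\big|P^n(x)-p(m)d(x,m)\big|\le2\delta .$$

If $d\in[\delta U^{-n},2^s/\delta]$, let $\tilde d$ be $d$ rounded down to a power of $1+\delta$. Otherwise let $\tilde d=0$.

Replace $d$ by $\tilde d$ in the sum. Pairs with $d>2^s/\delta$ now contribute at most $\sum_{x,m}\delta2^{-s}D(x|m)=\delta$. All other pairs satisfy $d-\tilde d\le\delta d+\delta U^{-n}$, so their contribution grows by at most $2\delta$. The new sum is therefore at most $5\delta$ on average.

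For each $x$, draw $m_x\sim E(\cdot|x)$ and set $T_n(x)=(m_x,\tilde d(x,m_x))$. This construction does not involve $P$. The loss bound follows by taking $\phi(m,\tilde d)=\sqrt{p(m)\tilde d}$ and using $(\sqrt u-\sqrt v)^2\le|u-v|$. The length bound holds because $\tilde d$ takes $O((s+n\log U+\log(1/\delta))/\delta)$ values. □

The second lemma describes a distribution accurately when it is close to a known one.

**Lemma 4.2.** *Fix a distribution $q$ on a finite set, $k\ge1$, and $\gamma\in(0,1)$. There is a random map $Z$ from distributions to strings of $O(k+\log(1/\gamma))$ bits with the following property. For every function $f$ with values in $[0,1]$, there is an estimator $\hat f$, which may use the random choices defining $Z$, such that for every $p$,*

$$\mathbb E\big(\hat f(Z(p))-\mathbb E_pf\big)^2\le\mathrm{KL}(p\|q)/k+2\gamma .$$

*Proof.* Let $t=\min\{\lfloor k/\mathrm{KL}(p\|q)\rfloor,\lceil1/\gamma\rceil\}$. The string $Z(p)$ begins with $t$. If $t=0$, the estimate $0$ suffices.

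Otherwise $\mathrm{KL}(p^t\|q^t)\le k$. The negative part of $\ln(p^t/q^t)$ has mean at most $1$ under $p^t$, so its positive part has mean at most $2k$. Hence the event $p^t\le e^{4k}q^t$ has probability at least $1/2$. Let $\pi$ be $p^t$ conditioned on this event. Then $\pi\le2p^t$ and $\pi\le2e^{4k}q^t$.

For each possible $t$, the random choices include $\lceil2e^{4k}/\gamma\rceil$ independent proposals from $q^t$, with acceptance coins. Accept a proposal $y$ with probability $\pi(y)/(2e^{4k}q^t(y))$. The string records the index of the first accepted proposal, or failure. Failure has probability at most $e^{-1/\gamma}\le\gamma$, and in that case we estimate $0$.

An accepted proposal has law $\pi$. The average of $f$ over its $t$ entries therefore has mean squared error at most $2/(4t)\le\mathrm{KL}(p\|q)/k+\gamma$. □

### 4.2 Refinement Algorithm

Algorithm 1 splits the bins of $W$ according to how a block affects the label of $r$ blocks taken together.

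**Algorithm 1** Refine$(W,T,Y,\Delta)$

**Input:** A binning $W$ of $\mathcal B$; a binning $T$ of $\mathcal B^r$ with labels of $s\ge1$ bits; a pilot $Y\in\mathcal B^r$; a number $\Delta\in(0,1/2]$.
**Output:** A binning $W'$ of $\mathcal B$.

1. Set $k=s/\Delta^2$, $\gamma=\Delta^2/r$, $h=\lceil\log(1/\gamma)\rceil$, and $J=2h+1$.
2. Pick $i\in[r]$ uniformly. For each bin $w$ of $W$, perform lines 3–6.
3. Set $w_i=w$, and for $j\ne i$ let $w_j$ be the bin containing $Y_j$.
4. Let $V$ be uniform on $w_1\times\dots\times w_r$. Let $q$ be the law of $T(V)$, and let $p_x$ be its law given $V_i=x$.
5. Draw the map $Z$ of Lemma 4.2 for $(q,k,\gamma)$.
6. For each $x\in w$, draw $m_{x,1},\dots,m_{x,J}$ independently from $p_x$, and set $W'(x)=(W(x),Z(p_x),m_{x,1},\dots,m_{x,J})$.

**Theorem 4.3.** *Algorithm 1 lengthens labels by $O(s(J+\Delta^{-2}))$ bits. For every distribution $Q$ with $r\lambda(Q,W)\le\Delta$, if $Y\sim Q^r$ then*

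$$\mathbb E\big[r\lambda(Q,W')\big]\le CJ\big(\Delta^2+\lambda(Q^r,T)\big).$$

*Proof.* The length bound follows from Lemma 4.2.

Suppose the algorithm picks index $i$ and forms the tuple $\mathbf w=(w_1,\dots,w_r)$. Let $e_i(\mathbf w)$ be the least mean squared error in estimating $g(V_i)$ from $W'(V_i)$, averaged over the choices in lines 5–6. The estimator may depend on $Q$ and on those choices. As in (1), the loss weights the error on $w_i$ by $Q(w_i)$, while the other bins come from independent draws from $Q$. Thus

$$\mathbb E\big[r\lambda(Q,W')\big]=\mathbb E_{\mathbf w}\sum_{i=1}^re_i(\mathbf w),$$

where the $w_j$ are independent and chosen according to their masses.

Fix $\mathbf w$, and let $V$ be uniform on $w_1\times\dots\times w_r$. Write

$$g_j=g(V_j),\qquad G=\prod_jg_j,\qquad G_i=\prod_{j\ne i}g_j,$$

$$\lambda_j=\mathrm{Var}(g_j)\le1,\qquad\Lambda_i=\sum_{j\ne i}\lambda_j,\qquad\Gamma=\sum_i\lambda_i\Lambda_i .$$

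Let $a(m)=\mathbb E[G\mid T(V)=m]$, $A=a(T(V))$, and $\xi=\mathbb E(A-G)^2$. Both $\xi$ and $\mathbb EA^2$ are at most $\mathbb EG^2=1$.

Independence of the bins gives $\mathbb E_{\mathbf w}\Gamma\le\Delta^2$. Also, $\mathbb E_{\mathbf w}\xi$ is the loss under $Q^r$ of the binning that records both $T$ and $\mathbf w$, so it is at most $\lambda(Q^r,T)$. It remains to prove

$$\sum_ie_i\le CJ(\Gamma+\xi+\Delta^2).\tag{3}$$

We use two facts. First,

$$\mathbb E(G_i-1)^2=2\Big(1-\prod_{j\ne i}\mathbb Eg_j\Big)\le2\Lambda_i,\qquad\Pr\big(|G_i-1|>\tfrac12\big)\le8\Lambda_i.\tag{4}$$

Second, for any function $F$ of $V$, the variables $\mathbb E[F|V_j]-\mathbb EF$ are projections of $F$ onto mutually orthogonal subspaces. Hence

$$\sum_j\mathrm{Var}\big(\mathbb E[F|V_j]\big)\le\mathbb EF^2.\tag{5}$$

*Irregular indices.* Call $i$ *regular* if $\Lambda_i+\xi\le c_0$, where $c_0\le2^{-8}$ is a sufficiently small constant. For any other index, a constant estimator gives $e_i\le\lambda_i\le\lambda_i(\Lambda_i+\xi)/c_0$.

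Put $\Lambda=\sum_j\lambda_j$. Since $\Lambda^2\le\Lambda+\Gamma$, we have $\Lambda\le1+\Gamma$. The irregular indices therefore contribute at most $(2\Gamma+\xi)/c_0$. We may now assume that some index is regular, so that $\xi\le c_0$.

*Estimating small values.* For regular $i$, define $\Psi_i(y)=\mathbb E\min(yG_i,6)$ for $y\ge0$. This function is continuous and nondecreasing. By (4), $G_i\in[1/2,3/2]$ with probability at least $1/2$, so

$$\Psi_i(y')-\Psi_i(y)\ge(y'-y)/4\qquad(0\le y\le y'\le4).\tag{6}$$

Let $F=\min(A,6)-\min(G,6)$, so that $\mathbb EF^2\le\xi$. For $x\in w_i$,

$$\mathbb E_{p_x}\min(a,6)=\Psi_i(g(x))+\mathbb E[F\mid V_i=x].$$

Estimate the left side by applying Lemma 4.2 to $\min(a,6)/6$, and subtract $\mathbb EF$. Call the result $\hat\Psi_i$. The average of $\mathrm{KL}(p_x\|q)$ over $x\in w_i$ is the mutual information $I(V_i;T(V))$. Therefore

$$\mathbb E\big(\hat\Psi_i-\Psi_i(g_i)\big)^2\le72\Big(\frac{I(V_i;T(V))}{k}+2\gamma\Big)+2\,\mathrm{Var}\big(\mathbb E[F|V_i]\big).$$

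Choose $u_i\in[0,4]$ so that $\Psi_i(u_i)$ is as close as possible to $\hat\Psi_i$. Clamping to $[\Psi_i(0),\Psi_i(4)]$ does not increase distances, so (6) gives

$$|u_i-\min(g_i,4)|\le4|\hat\Psi_i-\Psi_i(g_i)|.$$

The $V_i$ are independent and $T$ has $s$-bit labels, so $\sum_iI(V_i;T(V))\le s$. Together with (5), this yields

$$\sum_{i\text{ regular}}\mathbb E\big(u_i-\min(g_i,4)\big)^2\le C(s/k+r\gamma+\xi)\le C(\Delta^2+\xi).\tag{7}$$

*Estimating large values.* Let $F'$ be the indicator of $|A-G|>1/2$. Then $\mathbb EF'\le4\xi\le1/64$. For every $j$, define

$$S_j=\{x\in w_j:\ g(x)>2\ \text{ or }\ \mathbb E[F'\mid V_j=x]>1/32\},\qquad\beta_j=\mathrm{Var}\big(\mathbb E[F'|V_j]\big).$$

By (5), $\sum_j\beta_j\le4\xi$. Where $g_j>2$, we have $1+g_j^2\le5(g_j-\mathbb Eg_j)^2$. The rest of $S_j$ has probability at most $2^{12}\beta_j$ by Chebyshev's inequality. Thus

$$\mathbb E\big[(1+g_j^2)\mathbf 1\{V_j\in S_j\}\big]\le C(\lambda_j+\beta_j).\tag{8}$$

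Fix a regular $i$ and condition on $V_i=x$. Each stored label $m_{x,l}$ can be generated by an independent *trial*, which draws the other coordinates of $V$ and evaluates $T$. Let $\tilde a_i$ be the median of the $J$ values $a(m_{x,l})$.

Our final estimate of $g_i$ is $\tilde a_i$ if $\tilde a_i>4$, and $u_i$ otherwise. Its absolute error is at most

$$|u_i-\min(g_i,4)|+R_i,\qquad R_i=|\tilde a_i-g_i|\,\mathbf 1\{x\in S_i\text{ or }\tilde a_i>4\}.\tag{9}$$

Indeed, if $\tilde a_i\le4<g_i$, then $x\in S_i$ and $g_i-4\le|\tilde a_i-g_i|$.

We define *bad* trials in two cases.

- If $x\in S_i$, a trial is bad when some other coordinate $V_j$ lies in $S_j$. By (8), this has probability at most $C(\Lambda_i+\xi)\le1/16$.
- If $x\notin S_i$, a trial is bad when $A>4$. This requires $G_i>3/2$ or $F'=1$, so it has probability at most $8\Lambda_i+1/32\le1/16$.

Suppose at most $h$ trials are bad. The median then lies between the values of two good trials. Hence $R_i=0$ if $x\notin S_i$. If $x\in S_i$, then $R_i^2$ is at most the sum of $(A-g_i)^2$ over the good trials.

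Suppose instead that more than $h$ trials are bad. Whichever trial supplies the median, at least $h$ of the other $2h$ are bad. For each fixed trial, this event is independent of its value and has probability at most $\binom{2h}{h}16^{-h}\le4^{-h}$. Moreover, $\mathbb E(A-g_i)^2\le2$ after averaging over $x$, because $A$ and $g_i$ are nonnegative.

Let $O_i$ be the event that $i$ is the only index with $V_i\in S_i$. The two cases give

$$\mathbb ER_i^2\le J\,\mathbb E\big[(A-g_i)^2\mathbf 1_{O_i}\big]+2J4^{-h}.$$

Write $A-g_i=(A-G)+g_i(G_i-1)$. By independence, (4), and (8),

$$\mathbb E\big[(A-g_i)^2\mathbf 1_{O_i}\big]\le2\,\mathbb E\big[(A-G)^2\mathbf 1_{O_i}\big]+C(\lambda_i+\beta_i)\Lambda_i .$$

The events $O_i$ are disjoint, $\Lambda_i\le1$ for regular $i$, and $r4^{-h}\le\Delta^2$. Summing over regular indices gives $\sum_i\mathbb ER_i^2\le CJ(\xi+\Gamma+\Delta^2)$. With (7) and (9), this proves (3). □

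## 5 ONE-PASS SKETCH

We now state the main result.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for every model on a domain of size $U$, every $N\ge2$, and every $\epsilon\in(0,1)$,*

$$\mathrm{Str}(N,\epsilon)=O\left(\frac{\log^{10}N}{\epsilon^4}\Big(\mathrm{Off}\Big(N,\frac{c\,\epsilon^4}{\log^8N}\Big)+\log\frac N\epsilon+\log\log U\Big)\right).$$

*The construction uses offline summaries only at sample sizes that are powers of two.*

### 5.1 Streaming Algorithm

Set $\ell=1+\lfloor\log N\rfloor$ and $\Delta=c_1\epsilon^2/\ell^4$, where $c_1$ is a small constant. Choose $c$ so that $c\epsilon^4/\log^8N\le\Delta^2$, and let $s=\mathrm{Off}(N,c\epsilon^4/\log^8N)$. Lemma 4.1 provides random binnings $T_n$ with expected loss at most $5\Delta^2$ and labels of

$$s'=O(s+\log(N/\epsilon)+\log\log U)$$

bits.

Algorithm 2 divides the stream into *epochs* of lengths $1,2,4,\dots$. Each occurrence of $T_n$ is a fresh draw. Line 4 uses private coins, and all other random choices come from separate parts of the seed.

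**Algorithm 2** Sketch$(\mathcal M,N,\epsilon)$

**Input:** A stream of at most $N$ items.
**State:** A counter, one label for each finished epoch, and the pending labels of the current epoch.

1. Set $W_1=T_1$.
2. For $n=1,2,4,\dots$, perform lines 3–7 until the stream ends.
3. For each of the next $n$ items $x$, store $W_1(x)$ as the label of a block of length 1, and perform line 4.
4. While two pending blocks have the same length $b$, draw a uniform element from each of their bins. Concatenate these in stream order, and replace both labels by the $W_{2b}$-label of the result.
5. At the end of the epoch, keep its one remaining label. If $2n>N$, stop.
6. Draw a uniform element $Y\in\mathcal X^n$ from the bin with that label.
7. For $b=1,2,4,\dots,n$, replace $W_b$ by Refine$(W_b,T_n,Y,\Delta)$, viewing $Y$ as $n/b$ blocks. Set $W_{2n}=T_{2n}$.

The binnings are never stored. They are determined by the seed and the labels of the finished epochs.

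To decode a label of a block of length $b$, use the binnings of its epoch and draw a uniform element of its bin. If $b=1$, return that element. Otherwise apply $W_{b/2}$ to each half and decode the two resulting labels independently. Call this procedure $D_b$. The sketch is decoded by applying it to every stored label.

Fix $P\in\mathcal M$. An epoch of length $n$ is *good* if its binnings satisfy

$$\lambda(P^b,W_b)\le\Delta b/n\qquad(b=1,2,4,\dots,n).$$

For fixed binnings, let $\mu_b$ be the joint law of a block drawn from $P^b$ and the label that lines 3–4 give it. Let $\tilde\mu_b$ be the law obtained by drawing the label as $W_b(X)$ with $X\sim P^b$, and then generating the block with $D_b$.

**Lemma 5.2.** *In a good epoch of length $n$, $H(\mu_b,\tilde\mu_b)\le2\ell\sqrt{2\Delta b/n}$.*

*Proof.* Write $\kappa_b=H(\mu_b,\tilde\mu_b)$. By (2), $\kappa_1\le\sqrt{2\Delta/n}$.

For $b>1$, replace the law $\mu_{b/2}$ of each half by $\tilde\mu_{b/2}$. This changes the outcome by at most $\sqrt2\,\kappa_{b/2}$ in $H$. The concatenation $Y$ formed in line 4 now has independent halves with law $(P^{b/2})^{W_{b/2}}$. Given $Y$, the label is $W_b(Y)$, and the block is obtained by decoding the $W_{b/2}$-labels of the halves of $Y$.

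The law $\tilde\mu_b$ arises from the same randomized map applied to $Y\sim(P^b)^{W_b}$. By (2), both laws of $Y$ are within $\sqrt{2\Delta b/n}$ of $P^b$. Hence

$$\kappa_b\le\sqrt2\,\kappa_{b/2}+2\sqrt{2\Delta b/n}.$$

Induction gives $\kappa_b\le(2\log b+1)\sqrt{2\Delta b/n}$. □

*Proof of Theorem 5.1.* Put $\eta=2\ell\sqrt{2\Delta}$. Let $J=O(\ell+\log(1/\Delta))$ bound the value of that parameter in every call to Refine. Note that $J\sqrt\Delta=O(1)$.

We first show that all epochs are likely to be good. By Markov's inequality, the first fails with probability at most $5\Delta$.

Condition on the history before a good epoch of length $n$, including the parts of the seed used so far. The items of this epoch are still i.i.d. from $P$. By Lemma 5.2 and (2), the pilot in line 6 is within $2\eta$ of $P^n$ in total variation.

If the pilot had law exactly $P^n$, Theorem 4.3 would give, for each $b$,

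$$\mathbb E\big[(n/b)\,\lambda(P^b,W_b')\big]=O(J\Delta^2).$$

The next epoch needs the quantity inside the expectation to be at most $\Delta/2$. This fails with probability $O(J\Delta)$. The new binning $W_{2n}$ has loss above $\Delta$ with probability at most $5\Delta$. There are at most $\ell$ block lengths and $\ell$ epochs, so

$$\Pr(\text{some epoch is not good})=O(\ell\eta+\ell^2J\Delta)=O(\ell^2\sqrt\Delta).\tag{10}$$

Now fix a time $t\le N$. Define an *ideal* experiment that computes binnings from the seed and the stored labels by the same rule as Algorithm 2. Within each epoch, it draws every label stored at time $t$, together with its block, independently from the appropriate $\tilde\mu_b$. Later epochs depend on earlier ones only through the seed and the labels. In this experiment, therefore, the conditional law of the data given the seed and the state is exactly the decoder's law.

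Couple the real and ideal experiments with the same seed, one epoch at a time. Suppose they agree so far and the next epoch is good. The blocks of that epoch whose labels are stored at time $t$ are independent and have total length at most $n$. Lemma 5.2 and subadditivity of $H^2$ let us continue the coupling with failure probability at most $\eta$.

By (10), the two experiments are within $O(\ell^2\sqrt\Delta)$ in total variation. Replacing the data by decoded data leaves the ideal law unchanged and does not increase this distance. The sketch therefore has error $O(\ell^2\sqrt\Delta)$, which is at most $\epsilon$ when $c_1$ is small enough.

Finally, each binning is refined at most $\ell$ times. Since $J=O(\Delta^{-2})$, its labels have $O(\ell s'\Delta^{-2})$ bits. The state holds at most $2\ell$ labels and a counter, for a total of $O(\ell^{10}\epsilon^{-4}s')$ bits. □

### 5.2 Computational Analysis

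The memory bound holds on every input. It counts the bits retained between items, as in the branching-program model used for lower bounds such as [17]. An update may enumerate exponentially many blocks, and we claim no efficient bound on its time or scratch space.

The long seed can be removed by Newman's argument [16], at the cost of doubling the error and adding $O(\log(UN/\epsilon))$ bits. For a fixed seed and time, the errors under $P$ and $P'$ differ by at most $2N\,\mathrm{TV}(P,P')$. The model has a net of TV-radius $\epsilon/(4N)$ and size $(CN/\epsilon)^U$. By Hoeffding's inequality, some list of $O(U\epsilon^{-2}\log(N/\epsilon))$ seeds has average error at most $3\epsilon/2$ at every net point and every time. The algorithm fixes this list and stores a uniformly random index into it.

### 5.3 Accessible Streaming

The user chooses the model, the tolerance, and a bound on the stream length. Any test can then be run on the decoded sample, including a chi-square test with any bins. By Lemma 3.1, its level and power within the model change by at most $\epsilon$. This guarantee concerns the distribution of the outcome, and the statistic need not have the value it had on the original data.

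Two independent streams can be sketched at separate sites with independent seeds. Every two-sample test then keeps its level and power within the model up to $2\epsilon$.

## 6 LOWER BOUNDS

This section shows that three restrictions in Theorem 5.1 cannot be removed.

### 6.1 Arrival Order and Offline Error

**Theorem 6.1.** *Let $\epsilon_0=10^{-5}$, and let $N$ be a sufficiently large power of two.*

*(a) There is a model with $\log U=O(\log N)$ and $\mathrm{Off}(N,2/N)=O(\log^2N)$, together with a fixed rule for reordering the sample, such that any one-pass algorithm reading the reordered sample needs $\Omega(N)$ bits for its final state to have error $\epsilon_0$.*

*(b) There is a model with $\log U=O(\log^2N)$ such that $\mathrm{Off}(N,C/\log N)=O(N^{0.01}\log^2N)$, but $\mathrm{Str}(N,\epsilon_0)=\Omega(N^{0.99})$.*

*Proof.* Both parts use the same construction. For (a), set $K=1$, $n_1=2$, and $d_1=N$. For (b), set $K=\lfloor0.01\log N\rfloor$, $n_j=N/2^j$, and $d_j=Kn_j$ for $j\in[K]$.

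A *key* is a tuple $y=(y_0,\dots,y_K)\in[N^3]\times[d_1]\times\dots\times[d_K]$. A distribution in the model is specified by values $v_j\in[d_j]$ and a Boolean function $\sigma$ on keys. The *pointer* $(j,v_j)$ *marks* the keys with $y_j=v_j$.

For each $j$, an item is the pointer $(j,v_j)$ with probability $1/n_j$. With the remaining probability, which is at least $1/2$, it is a *record* consisting of a uniform key $y$ and a bit. The bit is $\sigma(y)$ if $y$ is marked, and a fair coin otherwise. The reordering in (a) moves all pointers to the end and keeps the records in order.

*Offline summary.* Store the pointers that appear, with their multiplicities, and the multiset of records they mark. Give up if there are more than $6N\sum_j1/d_j+\log N$ such records. By a Chernoff bound, this has probability at most $1/N$.

The decoder fills the remaining positions with uniform records not marked by the stored pointers, and shuffles the result. Unless the encoder gives up, the decoder's output can be coupled to equal the sample whenever no record is marked by a pointer that never appears. The error for $n$ items is therefore at most

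$$\frac1N+\sum_j\frac n{d_j}\Big(1-\frac1{n_j}\Big)^{n-1}.$$

This is at most $2/N$ in (a). In (b) it is $O(1/K)$, because the ratios $n/n_j$ form a geometric sequence. Each stored item takes $O(K\log N)$ bits, which gives the stated sizes.

*One-pass bound.* Choose all $v_j$ and $\sigma$ uniformly. Suppose the final state has error $\epsilon_0$. By Lemma 3.1(b), we can use the state and the seed to draw a function $\sigma'$ that, with probability at least $1-2\epsilon_0$, agrees with every record marked by a pointer in the stream.

Keys repeat with probability at most $1/N$. At that cost in total variation, we may assume that all record bits are independent fair coins.

Let $\tau_j=d_j/(4K)$. Let $E_j$ be the event that a pointer of type $j$ appears, but only after at least $\tau_j$ records have been read. We claim that $\Pr(E_j)\ge1/4$.

In (a), the probability tends to one. In (b), the expected number of type-$j$ pointers before the $\tau_j$-th record is at most $1/2$. That record lies in the first half of the stream with probability $1-o(1)$. Independently, the second half contains a type-$j$ pointer with probability at least $1-1/e$. This proves the claim.

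Suppose the algorithm has at most $\min_j\tau_j/16$ bits. Condition on its randomness, the item types, the keys, and all the values $v_j$. On $E_j$, the state just after record $\tau_j$ is a function of the record bits, and this function does not depend on $v_j$.

The mutual informations between this state and the first $\tau_j$ record bits sum to at most $\tau_j/16$ bits. At least $\tau_j/2$ of them are therefore at most $1/8$, and the set of these positions does not depend on $v_j$. By data processing and Fano's inequality, $\sigma'$ disagrees with each such record with probability at least $1/4$, whatever the value of $v_j$.

Let $F$ count the pairs $(j,t)$ such that $E_j$ holds, $t\le\tau_j$, and record $t$ is marked by pointer $j$ but disagrees with $\sigma'$. Averaging over each $v_j$ gives

$$\mathbb EF\ge\sum_j\frac14\cdot\frac{\tau_j}2\cdot\frac1{d_j}\cdot\frac14=\frac1{128}.$$

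Also, $F$ is at most the number of pairs $(j,t)$ with $t\le\tau_j$ for which record $t$ is marked by pointer $j$. Given the item types, this is a sum of independent indicators with mean at most $1/4$. Hence $\mathbb EF^2\le1$, and

$$\Pr(F>0)\ge128^{-2}>2\epsilon_0+1/N.$$

This contradicts the property of $\sigma'$. The memory must exceed $\min_j\tau_j/16$, which is $\Omega(N)$ in (a) and $\Omega(N^{0.99})$ in (b). □

### 6.2 Intermediate Sample Sizes

Compression at size $N$ alone is not enough, even if only the final state must be sufficient. Let each item be $(a,\langle a,\theta\rangle)$, where $a$ is uniform in $\mathbb F_2^d$ and $\theta\in\mathbb F_2^d$ is unknown. Take $N=d^2$.

The sample determines $\theta$ except with probability at most $2^{d-N}$, so it has a $d$-bit summary with exponentially small error. A final state with error $1/10$ lets us recover $\theta$ with probability at least $4/5$ for large $d$, by solving the decoded equations. Raz [17] proved that a one-pass algorithm doing this with fewer than $d^2/25$ bits needs $2^{\Omega(d)}$ samples. The state therefore needs $\Omega(d^2)$ bits, although $\log N=O(\log d)$.

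## 7 CONCLUSIONS

For any model on a finite domain, the memory needed to keep a sufficient sketch of an i.i.d. stream is the largest offline summary size encountered along the way, up to polylogarithmic losses in space and error. Whether a model admits one small sketch for all tests is therefore a question about offline compression.

Several problems remain. Theorem 5.1 uses offline error of order $\log^{-8}N$, while Theorem 6.1 rules out only a constant multiple of $\log^{-1}N$. We do not know whether the theorem holds under the weaker reconstruction criterion of [11], or when efficient offline encoders and decoders yield efficient updates. It would also be useful to identify dependent streams, such as rapidly mixing Markov chains, for which the same reduction works.
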